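# Transferability Between SVMs and Trained ReLU Networks Is Guaranteed Only at Depth Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The adversarial direction of a max-margin linear classifier need not transfer to a ReLU network that fits the same data. We ask whether it must transfer to a network that has been *trained* on that data, and show that the answer is decided by depth. At depth two, the normal of every separating hyperplane is adversarial for every stationary point of weight-decay training that classifies the data correctly, whatever its width and the signs of its weights. We determine the worst-case size of the perturbation to within a factor of two, and show that the network's gradients transfer back to every linear separator. At every greater depth, both guarantees fail even for global optima. We give five linearly separable points in the plane on which every max-margin network of depth at least three is exactly constant along the SVM direction. Replacing weight decay by the path norm restores both guarantees at all depths.

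## 1 Introduction

A perturbation designed to fool one classifier often fools another (Szegedy et al., 2014). An adversary can therefore attack a neural network by way of a simpler substitute, such as a support vector machine (Papernot et al., 2016). It is natural to ask when such an attack is certain to work.

Charles et al. (2018) study this question assuming only that the classifiers fit the data. They prove that the max-margin SVM direction is adversarial for every linear separator. They also construct a direction that is adversarial, on one class, for all accurate two-layer ReLU networks with nonnegative output weights. The second direction transfers to linear classifiers, but the first need not transfer to networks. This leads them to ask whether transfer generally runs from higher to lower capacity. However, a network that fits the data may be very different from any network that training would select.

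For trained two-layer networks, transferable perturbations are known under specific data models. Vardi et al. (2022) find one short perturbation that fools all KKT points of the margin problem on nearly orthogonal data, and Frei et al. (2023) treat nearly orthogonal clusters. Melamed et al. (2023) find universal perturbations orthogonal to a subspace containing the data. Max-margin two-layer networks have also been characterized on orthogonally separable data (Phuong and Lampert, 2021) and, for leaky ReLU, on symmetric separable data, where they are linear (Lyu et al., 2021). These results do not cover arbitrary separable sets.

For deep networks, work on simplicity bias suggests that transfer should persist. Shah et al. (2020) find that networks tend to rely on a linearly separating coordinate even when a nonlinear feature offers a larger margin. On the other hand, depth changes which functions have small weight norm (Parkinson et al., 2024) and favors low rank (Timor et al., 2023; Jacot, 2023). We know of no earlier result showing that depth can force a globally optimal network to discard a separating feature that every trained two-layer network must use.

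**Our Contributions:** In Section 3, we prove transfer in both directions between linear separators and stationary two-layer networks, assuming only linear separability. Our perturbations are longer than those available for nearly orthogonal data, but we show that this is unavoidable. Section 4 contains our main result. On one separable set, we solve the max-margin problem at every depth $D\ge3$, and show that every solution ignores the SVM direction. We then show that path-norm minimizers of any depth behave like two-layer networks. All proofs are in Appendix A.

## 2 Overview

**Notation:** Let $S=\{(x_i,y_i)\}\subseteq\mathbb R^d\times\{\pm1\}$ be finite and contain both labels. Write $S^+$ and $S^-$ for its positive and negative inputs. Vector norms are Euclidean. For a unit vector $u$, let

$$\gamma(u)=\tfrac12\min\langle u,x^+-x^-\rangle,\qquad \Delta=\max\|x^+-x^-\|,$$

where $x^+$ ranges over $S^+$ and $x^-$ over $S^-$. We call $u$ a *separating direction* if $\gamma(u)>0$. The SVM direction $w^*$ is the one maximizing $\gamma$.

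Let $\sigma(z)=\max\{0,z\}$. A network of depth $D$ computes

$$f(x)=W_D\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_D .$$

Its classifier $h$ equals $+1$ where $f>0$ and $-1$ elsewhere. We use the following notion of Charles et al. (2018).

**Definition.** Suppose $h(x)=y$. A vector $v$ is an *adversarial direction* for $h$ at $x$ if $h(x+cv)\ne y$ for some $c>0$.

We consider two training problems. The first is weight decay,

$$\min\ \sum_i\ell(y_if(x_i))+\frac\beta2\sum_l\|W_l\|_F^2, \tag{2.1}$$

where $\beta>0$ and $\ell$ is nonincreasing and locally Lipschitz. The second is its hard-margin form,

$$\min\ \frac12\sum_l\|W_l\|_F^2\quad\text{subject to}\quad y_if(x_i)\ge1\ \text{ for all } i. \tag{2.2}$$

As with the SVM, biases are not penalized. A *max-margin network* is a global minimizer of (2.2) for a given architecture.

Let $P=\prod_l\|W_l\|_F$, and note that $f$ is $P$-Lipschitz. We can rescale the layers by positive factors with product one, adjusting the biases, without changing $f$. By the AM–GM inequality, every max-margin network therefore minimizes $P$ under the constraints of (2.2). Conversely, every minimizer of $P$ can be rescaled to a max-margin network.

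Our first result is an informal version of Theorem 4.

**Theorem 1.** *Every separating direction of $S$ gives an adversarial direction for every accurate, trained two-layer network, at every point of $S$. Every nonzero input gradient of such a network gives an adversarial direction for every linear separator.*

The reason is that each hidden unit affects the output with a fixed sign. Training then aligns the unit with all separating directions at once.

In a deeper network, a unit can raise the output on some inputs and lower it on others. Consider the function

$$f_0(s,s')=2\,\big||s|-1\big|-1, \tag{2.3}$$

which folds the line twice, as in Telgarsky (2016). It takes the values $1,-1,1,-1,1$ at $s=-2,-1,0,1,2$. Suppose that $s'$ reveals the label with a small margin. Tilting a first-layer unit toward $s'$ widens one gap between the classes but narrows the next, so nothing is gained to first order. Our main task is to show that no other network does better. The following is an informal version of Corollary 8.

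**Theorem 2.** *There is a linearly separable set on which every max-margin network of depth at least three is constant along $w^*$. Both assertions of Theorem 1 fail for these networks.*

## 3 Two-layer ReLU Networks

### 3.1 Stationary Networks

Write $f(x)=\sum_ja_j\sigma(\langle w_j,x\rangle+b_j)+b$, with no restriction on the width or the signs of the $a_j$. We call the network *stationary* for $S$ if there are $\lambda_i\ge0$ and $\theta_{ij}\in[0,1]$ such that, for all $j$,

$$w_j=a_j\sum_i\lambda_i\theta_{ij}y_ix_i,\qquad 0=a_j\sum_i\lambda_i\theta_{ij}y_i. \tag{3.1}$$

The first-order conditions in $w_j$ and $b_j$ have this form, with $\theta_{ij}$ a subgradient of $\sigma$. Thus (3.1) holds at every Clarke stationary point of (2.1) and every KKT point of (2.2). This includes all local minimizers of either problem. For (2.2), the constraint qualification holds because scaling up the last layer increases every margin.

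Let $\mathcal K(S)$ be the convex cone generated by the differences $x^+-x^-$. We call $f$ *$S$-monotone* if $f(x+v)\ge f(x)$ for every $x$ and every $v$ that has nonnegative inner product with all of $\mathcal K(S)$.

**Lemma 3.** *If a two-layer network is stationary for some subset of $S$, then $a_jw_j\in\mathcal K(S)$ for every $j$, and $f$ is $S$-monotone.*

The lemma is elementary. Correlation between hidden weights and a separator also drives the arguments of Brutzkus et al. (2018) and Vardi et al. (2022). Using the whole cone gives the following.

**Theorem 4.** *Let $f$ be $S$-monotone, and let $u$ be a separating direction with $\gamma=\gamma(u)$.*

1. *For all $x,x'\in\mathbb R^d$ and all $c\ge\|x-x'\|\Delta/(2\gamma)$, we have $f(x-cu)\le f(x')\le f(x+cu)$. In particular, if $h$ is correct on at least one point of each class of $S$, then*
$$h(x-cyu)=-y\qquad\text{for all }(x,y)\in S\text{ and all }c\ge\frac{\Delta^2}{2\gamma}.$$
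2. *Wherever $g=\nabla f(x)$ exists, $\langle g,u\rangle\ge(2\gamma/\Delta)\|g\|$. Hence, if $g\neq0$, then $-yg$ is adversarial for every linear separator of $S$ at every point of $S$ with label $y$.*

The same perturbation therefore works for networks of different widths, trained with different losses on different subsets of $S$. No other directions have this property.

**Corollary 5.** *Let $S$ be linearly separable and let $v$ be a unit vector. The following are equivalent.*

1. *The vector $v$ is a separating direction.*
2. *For every $S'\subseteq S$ containing both labels, and every two-layer network that is stationary for $S'$ and classifies it correctly, $-yv$ is adversarial at each $(x,y)\in S'$.*

**Note.** If biases are absent or penalized, the second equation in (3.1) is lost. This is the setting of the KKT points that describe unregularized gradient flow (Lyu and Li, 2020; Ji and Telgarsky, 2020). The first equation still places $a_jw_j$ in the cone generated by the $y_ix_i$. If $\|x_i\|\le R$ and $y_i\langle u,x_i\rangle\ge\gamma>0$, the same proof gives the inequalities of Theorem 4 with $R/\gamma$ in place of $\Delta/(2\gamma)$. In particular, $c=2R^2/\gamma$ suffices.

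### 3.2 Size of the Perturbation

The length $\Delta^2/(2\gamma)$ can be far larger than the diameter of the data. It is nevertheless optimal to within a factor of two.

**Theorem 6.** *For every $0<\epsilon\le1/4$, there is a three-point set with $\gamma(w^*)=\epsilon$ and $\Delta^2=1+4\epsilon^2$, a two-layer max-margin network, and a training point $(x,y)$ such that $h(x-cyw^*)=y$ whenever $0\le c<\Delta^2/(4\epsilon)$.*

Thus an SVM attack on a trained two-layer network can fail at a small budget, although its direction is always adversarial.

## 4 Deep ReLU Networks

### 4.1 Weight Decay

Let $S_\epsilon$ consist of the five points

$$x_i=(i-2,\ \epsilon y_i),\qquad y_i=(-1)^i,\qquad i=0,1,2,3,4.$$

This is a noiseless version of the data of Shah et al. (2020), with one linear and one five-slab coordinate. The convex hulls of the two classes contain $(0,\epsilon)$ and $(0,-\epsilon)$. Hence $\gamma(u)\le\epsilon\langle u,e_2\rangle$, and the SVM direction is $w^*=e_2=(0,1)$, with margin $\epsilon$.

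The function $f_0$ in (2.3) has margin one on $S_\epsilon$. It is computed at depth three by

$$W_1=\begin{pmatrix}1&0\\-1&0\end{pmatrix},\qquad W_2=\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad W_3=\begin{pmatrix}2&2\end{pmatrix},$$

with $b_1=0$, $b_2=(-1,1)$ and $b_3=-1$. Here $P=8$. Since $f_0+1\ge0$, we can pass it through further layers with one unit and weight one. So $P=8$ is attainable whenever $D\ge3$ and the first two hidden layers have at least two units each. We call such architectures *admissible*.

**Theorem 7.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. Let $f$ be a network of any depth $D\ge3$ and any widths, with $y_if(x_i)\ge1$ on $S_\epsilon$. Then*

$$\frac{64}{P^2}\le1-\frac{\|W_1e_2\|^2}{16\,\|W_1\|_F^2}.$$

*Consequently $P\ge8$, and for all $x\in\mathbb R^2$ and $c\in\mathbb R$,*

$$|f(x+ce_2)-f(x)|\le4|c|\sqrt{P^2-64}.$$

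The proof first reduces the upper layers to a bounded number of vectors, independently of the depth and widths. It then shows that the first layer of a nearly optimal network must either be nearly affine on the data or fold the data at its middle point. In both cases, weight on the second coordinate costs more than it gains.

Since $P=8$ is attainable, we obtain the following.

**Corollary 8.** *Let $0<\epsilon\le\epsilon_0$. For every admissible architecture, max-margin networks on $S_\epsilon$ exist, and each has $P=8$ and $W_1w^*=0$. Neither $w^*$ nor $-w^*$ is adversarial for such a network at any input. Its input gradients are orthogonal to $w^*$, so no multiple of them is adversarial for the SVM.*

By Theorem 4, every accurate stationary two-layer network on the same data is fooled along $w^*$ at all five points. Corollary 8 also bears on the capacity question of Charles et al. (2018): gradient attacks on the deeper model fail to transfer to the SVM, while those on the two-layer model succeed.

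**Note.** Corollary 8 also holds for global minimizers of (2.1) with the hinge loss and $\beta<1/C$, where $C=\frac D2\,8^{2/D}$ is the optimal value of (2.2). A network with minimum margin $1-\xi$, where $0<\xi<1$, has objective at least $\xi+\beta C(1-\xi)^{2/D}>\beta C$. If $\xi\ge1$, its objective is at least $1>\beta C$. So the two problems have the same minimizers.

Exact invariance uses the symmetry of $S_\epsilon$. However, the bound of Theorem 4 fails by an arbitrarily large factor on open sets of data.

**Corollary 9.** *Fix $0<\epsilon\le\epsilon_0$ and $c_0>0$. There is a $\delta\in(0,\epsilon)$ with the following property. Move each input of $S_\epsilon$ by at most $\delta$, and let $w^*$ be the new SVM direction. Then every max-margin network with an admissible architecture satisfies $h(x+cw^*)=y$ for all training points $(x,y)$ and all $|c|\le c_0$.*

### 4.2 The Path Norm

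The *path norm* of a network is $\Pi=|W_D|\cdots|W_2|\,r$, where absolute values are entrywise and $r$ is the vector of row norms of $W_1$. At depth two, penalizing $\Pi$ is equivalent to weight decay (Neyshabur et al., 2015). At greater depth, the two penalties have different consequences for transfer.

**Theorem 10.** *Fix $D\ge2$, and replace $\frac12\sum_l\|W_l\|_F^2$ by $\Pi$ in (2.1) or (2.2). Every minimizer over depth-$D$ networks of unrestricted width is $S$-monotone. Hence Theorem 4 applies to it.*

Under the path norm, a unit that is used with two different signs can be split into two copies at no cost, and each copy can then be tilted separately. Under weight decay, such splitting has a cost.

## 5 Conclusion

Training changes which adversarial directions transfer between linear classifiers and ReLU networks. At depth two, first-order optimality forces transfer in both directions on every separable set. At any greater depth, even global optimality under weight decay forces neither.

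Several questions remain. Our proof does not give an explicit $\epsilon_0$, although comparison with a linear classifier shows that $\epsilon_0\le1/8$. We have not proved Corollary 8 for the logistic loss or for penalized biases. Finally, our deep example concerns global optima on specially chosen data. How often do deep networks trained by gradient descent on natural data fail to be $S$-monotone?

## A Proof of Results

### A.1 Proof of Lemma 3

Fix $j$ and set $\mu_i=a_j^2\lambda_i\theta_{ij}\ge0$, with $\mu_i=0$ outside the training subset. By (3.1), $a_jw_j=\sum_i\mu_iy_ix_i$, and the $\mu_i$ have the same sum $M$ over each class. If $M=0$, then $a_jw_j=0$. Otherwise,

$$a_jw_j=\frac1M\sum_{i:\,y_i=1}\ \sum_{k:\,y_k=-1}\mu_i\mu_k(x_i-x_k)\in\mathcal K(S).$$

If $v$ has nonnegative inner product with $\mathcal K(S)$, then $a_j\langle w_j,v\rangle\ge0$. Since $\sigma$ is nondecreasing, every term of $f$ is nondecreasing along $v$. ∎

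### A.2 Proof of Theorem 4 and Corollary 5

Let $v=cu\pm(x-x')$. For every pair $x^+,x^-$,

$$\langle v,x^+-x^-\rangle\ge2c\gamma-\|x-x'\|\Delta\ge0.$$

Monotonicity gives $f(x+cu)\ge f(x')$ and $f(x')\ge f(x-cu)$. For $(x,y)\in S$, take $x'$ to be a correctly classified point of the other class, so that $\|x-x'\|\le\Delta$. This proves part 1.

Monotonicity also gives $\langle g,v\rangle\ge0$ for every $v$ in the dual cone of $\mathcal K(S)$. By Farkas' lemma, $g=\sum_kc_kd_k$, where $c_k\ge0$ and each $d_k$ is a difference $x^+-x^-$. Then $\langle g,u\rangle\ge2\gamma\sum_kc_k$ and $\|g\|\le\Delta\sum_kc_k$. This proves part 2.

In Corollary 5, the first statement implies the second by Lemma 3 and part 1. Conversely, suppose $\langle v,d\rangle\le0$ for some $d=x^+-x^-$, and let $S'$ be this pair. The network

$$f(x)=2\|d\|^{-2}\sigma(\langle d,x-x^-\rangle)-1$$

has margin one on $S'$ and $P=2/\|d\|$. This is optimal because every network is $P$-Lipschitz. After rescaling, it is a max-margin network and hence stationary. But $f(x^-+cv)=-1$ for all $c>0$. ∎

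### A.3 Proof of Theorem 6

Take the negative point $x_0=(0,-\epsilon)$ and the positive points $x_0+d_\pm$, where $d_\pm=(\pm1,2\epsilon)$. Then $w^*=e_2$, $\gamma(w^*)=\epsilon$ and $\Delta=\|d_\pm\|$.

For any unit $\phi(x)=\sigma(\langle w,x\rangle+b)$, there are $\theta_\pm\in[0,1]$ with

$$\phi(x_0+d_+)+\phi(x_0+d_-)-2\phi(x_0)=\langle w,\theta_+d_++\theta_-d_-\rangle.$$

By convexity of the norm, this has absolute value at most $\|w\|\max\{\Delta,4\epsilon\}=\|w\|\Delta$. Every two-layer network with margin one therefore satisfies $4\le\Delta\sum_j|a_j|\|w_j\|\le\Delta P$.

Since $\langle d_+,d_-\rangle<0$, the network

$$f(x)=\frac2{\Delta^2}\Big(\sigma(\langle d_+,x-x_0\rangle)+\sigma(\langle d_-,x-x_0\rangle)\Big)-1$$

has margin one. It has $P=4/\Delta$, so it is max-margin after rescaling. Finally, $f(x_0+d_+-ce_2)\ge1-4\epsilon c/\Delta^2$, which is positive for $c<\Delta^2/(4\epsilon)$. ∎

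### A.4 Proof of Theorem 7

Set $\eta=2\epsilon$. For $t\in\{1,2,3,4\}$, let *edge* $t$ join $x_{t-1}$ to $x_t$, so that $x_t-x_{t-1}=(1,\eta y_t)$. Write $\partial_tg=g(x_t)-g(x_{t-1})$. We abbreviate sets of edges by strings, writing $14$ for $\{1,4\}$.

Divide each weight matrix by its Frobenius norm and adjust the biases, so that the network computes $f/P$. Let $p$ and $q$ be the two columns of the normalized $W_1$. Put

$$\nu=\|q\|^2=1-\|p\|^2,\qquad m=\min_t\,y_t\,\partial_t(f/P)\ge\frac2P.$$

We will show that, for all sufficiently small $\eta$,

$$(4m)^2\le1-\nu/16. \tag{A.1}$$

This gives the first inequality of the theorem. The second follows because $f$ is $P\sqrt\nu$-Lipschitz along $e_2$ and $P^2\nu\le16(P^2-64)$.

**Step 1: Removing the upper layers.** We use a variant of layer peeling (Neyshabur et al., 2015; Golowich et al., 2018) that keeps track of the four edges separately.

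Let $\mathcal I$ consist of the intervals of $\{1,2,3,4\}$, the empty set, and $14$. This family is closed under deleting the edges that meet a given point. Indeed, deleting $1$, $12$, $34$ or $4$ from an interval leaves an interval, and deleting $23$ leaves a subset of $14$. All subsets of $14$ belong to $\mathcal I$.

Let $\phi^l$ be the output of hidden layer $l$. For $l=D-1,\dots,1$, we construct vectors $Z_I^l$, indexed by $I\in\mathcal I$, such that

$$\sum_I\|Z_I^l\|\le1,\qquad m\le\sum_{I\ni t}y_t\langle Z_I^l,\partial_t\phi^l\rangle\quad\text{for every }t. \tag{A.2}$$

For $l=D-1$, take $Z_{1234}^{l}=W_D^T$ and all other vectors zero.

Suppose (A.2) holds for some $l\ge2$. Fix $I$ and a unit $k$ of layer $l$. Let $z$ be its pre-activation and let $\zeta=(Z_I^l)_k$. If $\zeta=0$, set $I_k=\emptyset$. Otherwise, obtain $I_k\in\mathcal I$ from $I$ by deleting the edges at every point that has label $\operatorname{sign}\zeta$ and satisfies $z\le0$.

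If $x'$ is the endpoint of edge $t$ with label $\operatorname{sign}\zeta$, and $x''$ is the other endpoint, then

$$y_t\zeta\,\partial_t\sigma(z)=|\zeta|\big(\sigma(z(x'))-\sigma(z(x''))\big).$$

This is at most zero if $z(x')\le0$, and at most $y_t\zeta\,\partial_tz$ otherwise. Hence

$$\mathbf 1_{t\in I}\,y_t\zeta\,\partial_t\sigma(z)\le\mathbf 1_{t\in I_k}\,y_t\zeta\,\langle B_k,\partial_t\phi^{l-1}\rangle,$$

where $B_k$ is row $k$ of $W_l$. Define

$$Z_J^{l-1}=\sum_{(I,k):\,I_k=J}(Z_I^l)_k\,B_k. \tag{A.3}$$

The second part of (A.2) now holds at level $l-1$. So does the first, by Cauchy–Schwarz and $\sum_k\|B_k\|^2=1$.

From now on, write $Y_I=Z_I^2$, $Z_J=Z_J^1$ and $V_t=\partial_t\phi^1$. The symbols $B_k$ and $I_k$ refer to $l=2$. Call the sets $2$ and $3$ *inner*, and the sets $14$ and $1234$ *outer*. We record one fact.

> **(★)** For a fixed $I$, the sets $I_k$ cannot include both an inner and an outer set.

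If they did, $I$ would contain both, forcing $I=1234$. But the deletion rule either treats edges 2 and 3 alike, or treats edges 1 and 2 alike and edges 3 and 4 alike. So it cannot produce an inner set from $1234$.

**Step 2: Sorting the first layer into types.** Coordinate $j$ of $V_t$ equals $\theta_{tj}(p_j+\eta y_tq_j)$ for some $\theta_{tj}\in[0,1]$. If $|p_j|>\eta|q_j|$, the pre-activation of unit $j$ is strictly monotone along $x_0,\dots,x_4$. In that case $\theta_{tj}$ is monotone in $t$, because $\sigma$ is convex.

Let $\pi_{j\tau}$ be the probability that $\{t:\theta_{tj}>U\}=\tau$, where $U$ is uniform on $[0,1]$. Then $\theta_{tj}=\sum_{\tau\ni t}\pi_{j\tau}$. Replace coordinate $j$ by one copy for each $\tau$ with $\pi_{j\tau}>0$, and call $\tau$ the *type* of that copy. In the copy, multiply the $j$th entries of $p$, $q$, $B_k$ and $Z_J$ by $\sqrt{\pi_{j\tau}}$. Index the new coordinates by $j$ again, with types $\tau_j$, and redefine

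$$(V_t)_j=\mathbf 1_{t\in\tau_j}\,(p_j+\eta y_tq_j). \tag{A.4}$$

This preserves the norms of $p$, $q$, $B_k$ and $Z_J$, as well as every $\langle B_k,V_t\rangle$. So (A.3) still holds, as does (A.2) for $l=1$ with the new $V_t$.

Call a type *regular* if it is an initial or final segment of $1234$, possibly empty. Every coordinate of irregular type satisfies $|p_j|\le\eta|q_j|$.

**Step 3: Passing to a limit.** Suppose (A.1) fails for a sequence of networks with $\eta\to0$. The depths and widths may vary along the sequence. Pass to a subsequence along which $\nu$ and each $\|Y_I\|$ converge, and the limits

$$\alpha_J=\lim\|Z_J\|,\qquad\mu_\tau=\lim\sum_{j:\,\tau_j=\tau}p_j^2$$

exist. Irregular types have $\mu_\tau=0$.

Let $T_J=\sum_{t\in J}y_tV_t$ and $y(A)=\sum_{t\in A}y_t$. If $J\in\mathcal I$ and $\tau$ is regular, then $J\cap\tau\in\mathcal I$. For $A\in\mathcal I$, the number $y(A)$ is $\pm1$ when $|A|$ is odd and zero otherwise. By (A.4),

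$$\lim\|T_J\|^2=\sum_{\tau:\ |J\cap\tau|\text{ odd}}\mu_\tau\le1-\lim\nu. \tag{A.5}$$

Summing (A.2) over $t$ gives

$$\sqrt{1-\nu/16}<4m\le\sum_J\langle Z_J,T_J\rangle\le\sum_J\|Z_J\|\|T_J\|\le\max_J\|T_J\|. \tag{A.6}$$

Together with (A.5), this forces $\nu\to0$, and every term in (A.6) tends to one. In particular, $\sum_\tau\mu_\tau=1$. Moreover, whenever $\alpha_J>0$, we have $\|T_J\|\to1$ and $\|Z_J-\alpha_JT_J\|\to0$.

Call $J$ *used* if $\alpha_J>0$, and $\tau$ *present* if $\mu_\tau>0$. By (A.5), every used set meets every present type in an odd number of edges. The empty type is therefore absent, and the remaining possibilities are as follows.

| Present type | Sets that may be used |
|---|---|
| 1 | 1, 12, 14, 123, 1234 |
| 12 | 1, 2, 14, 23, 234 |
| 123 | 1, 2, 3, 14, 34, 123, 1234 |
| 1234 | 1, 2, 3, 4, 123, 234 |
| 234 | 2, 3, 4, 12, 14, 234, 1234 |
| 34 | 3, 4, 14, 23, 123 |
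| 4 | 4, 14, 34, 234, 1234 |

Taking limits in (A.2), we obtain for each $t$

$$\frac14\le\sum_{(J,\tau):\ t\in J\cap\tau}\alpha_J\,\mu_\tau\;y_t\,y(J\cap\tau). \tag{A.7}$$

The odd members of $\mathcal I$ are the singletons, $123$ and $234$. For these, $y_t\,y(A)$ equals $1$ when $t$ is an end of $A$, and $-1$ when $t$ is the middle of a triple. Thus every edge $t$ must be *served*, meaning that it is an end of $J\cap\tau$ for some used $J$ and present $\tau$.

**Step 4: Determining the present types.** The conditions above are invariant under the reflection $t\mapsto5-t$.

Suppose type $12$ is present. By the table, edge 3 can be served only by $J=23$ or $J=234$. The latter would require $234\cap\tau=\{3\}$, which is impossible for regular $\tau$. So $23$ is used. This permits only the types $12$ and $34$, and serving edge 3 requires $34$. By reflection, we reach the same conclusion if $34$ is present.

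Now suppose neither $12$ nor $34$ is present. Then each present type contains both or neither of edges 2 and 3. When we add the inequalities (A.7) for $t=2$ and $t=3$, all terms with $J\supseteq23$ cancel. Hence

$$\text{one of the sets }2,\ 3,\ 12,\ 34\text{ is used.} \tag{A.8}$$

If type $1$ were present, this set would be $12$, which permits only the types $1$ and $234$. Edge 3 would then have to be served by $\tau=234$ and $J\in\{123,1234\}$. The first choice has even intersection, and the second puts edge 3 in the middle. So type $1$ is absent, and by reflection so is type $4$.

If type $123$ is present, edge 4 must be served by $14$, $34$ or $1234$. Each of these excludes type $1234$. Some present type must contain edge 4, so $234$ is present. The reflected argument applies if we start from $234$.

The set of present types is therefore exactly one of

$$\{123,\ 234\},\qquad\{12,\ 34\},\qquad\{1234\}.$$

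We derive a contradiction in each case.

**Step 5: Types 123 and 234.** By the table and (A.5), $\|T_J\|\to1$ exactly when $J$ is inner or outer. An inner set is used, by (A.8). An outer set is also used, since edge 1 is served.

Let $p'$ be $p$ with its coordinates of type $123$ negated. Up to errors of norm $o(1)$, we have $T_J=\pm p$ for inner $J$ and $T_J=p'$ for outer $J$. Also,

$$\lim|\langle p,p'\rangle|=|\mu_{234}-\mu_{123}|<1.$$

Put $R_I^2=\sum_k\langle B_k,T_{I_k}\rangle^2$, so that $R_I\le1+o(1)$. By (A.3), (A.6) and Cauchy–Schwarz, $4m\le\sum_I\|Y_I\|R_I$. Hence $R_I\to1$ whenever $\lim\|Y_I\|>0$. For such $I$, the rows $B_k$ for which $I_k$ is neither inner nor outer have total squared norm $o(1)$.

By (A.3), $\|Z_J\|$ is at most the sum of $\|Y_I\|$ over those $I$ for which some $I_k$ equals $J$. Since an inner set is used, along a further subsequence there is a fixed $I$ with $\lim\|Y_I\|>0$ and with some $I_k$ inner. By (★), none of its sets $I_k$ is outer. Therefore

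$$\sum_k\langle B_k,p\rangle^2\ge1-o(1).$$

The same argument for a used outer set gives $\sum_k\langle B_k,p'\rangle^2\ge1-o(1)$. But $\sum_k\|B_k\|^2=1$, so the two sums add up to at most

$$\|pp^T+p'p'^T\|_{\mathrm{op}}=\|p\|^2+|\langle p,p'\rangle|.$$

The limit of this quantity is less than two, a contradiction.

**Step 6: Types 12 and 34.** In the remaining two cases we weight the edges. Given $r_1,\dots,r_4>0$, let

$$M=\max_{J\in\mathcal I}\Big\|\sum_{t\in J}\frac{y_tV_t}{r_t}\Big\|.$$

Dividing the $t$th inequality of (A.2) by $r_t$ and summing gives $m\sum_tr_t^{-1}\le M$. Since the harmonic mean is at most the quadratic mean,

$$(4m)^2\le M^2\cdot\frac14\sum_tr_t^2. \tag{A.9}$$

Choose $r_1=r_4=\|V_4-V_1\|$ and $r_2=r_3=\|V_2-V_3\|$. These tend to one by (A.5). The norms defining $M$ equal one for $J=14$ and $J=23$. For every other $J$, the limit is less than one, by the table and (A.5). Hence $M=1$ eventually.

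By (A.4), the contribution of coordinate $j$ to $r_1^2+r_2^2$ is at most

- $2p_j^2+2\eta^2q_j^2$ for the types $\emptyset$, $1$, $4$, $12$ and $34$;
- $2p_j^2+6\eta^2q_j^2$ for the types $123$ and $234$;
- $8\eta^2q_j^2$ for type $1234$ and for irregular types.

So (A.9) gives $(4m)^2\le1-\nu+4\eta^2\nu$. For small $\eta$ this implies (A.1), a contradiction.

**Step 7: Type 1234.** Choose $r_t=\|V_t\|$, which tends to one. Set

$$\kappa=\sum_{j:\,\tau_j\ne1234}p_j^2,\qquad\rho=\sqrt{\kappa+\nu},$$

so that $\rho\to0$. A coordinate of type $1234$ contributes $p_j^2+\eta^2q_j^2$ to $\frac14\sum_tr_t^2$. Any other coordinate contributes at most

$$\tfrac34(|p_j|+\eta|q_j|)^2\le\tfrac78p_j^2+6\eta^2q_j^2.$$

Hence, for small $\eta$,

$$\frac14\sum_tr_t^2\le1-\nu-\frac\kappa8+6\eta^2\nu\le1-\frac{\rho^2}8. \tag{A.10}$$

It remains to bound $M$. Sets of even size give norms tending to zero, and singletons give norm one. With $\hat V_t=V_t/r_t$, the set $123$ gives

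$$\|\hat V_1-\hat V_2+\hat V_3\|^2=1+2\langle\hat V_1-\hat V_2,\ \hat V_3-\hat V_2\rangle. \tag{A.11}$$

Let $p^{(t)}$ have coordinates $\mathbf 1_{t\in\tau_j}p_j$. Then $\|V_t-p^{(t)}\|\le\eta\rho$ and $1-\rho^2\le\|p^{(t)}\|\le1$. Since $\|\hat V_t-V_t\|=|1-r_t|$, it follows that

$$\|\hat V_t-p^{(t)}\|\le\rho(\rho+2\eta).$$

We also have $\|p^{(s)}-p^{(t)}\|\le\rho$ for all $s,t$. The indicator of a regular type changes value at most once along the four edges. So only irregular coordinates contribute to $\langle p^{(1)}-p^{(2)},\,p^{(3)}-p^{(2)}\rangle$, and they contribute at most $\eta^2\rho^2$ in total.

The inner product in (A.11) is therefore at most

$$\rho^2\big(\eta^2+4(\rho+2\eta)+4(\rho+2\eta)^2\big)=o(1)\,\rho^2.$$

The set $234$ is handled in the same way, so $M^2\le1+o(1)\rho^2$. By (A.9) and (A.10), eventually

$$(4m)^2\le\big(1+o(1)\rho^2\big)\Big(1-\frac{\rho^2}8\Big)\le1-\frac{\rho^2}{16}\le1-\frac\nu{16}.$$

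This contradicts the failure of (A.1) and completes the proof. ∎

### A.5 Proof of Corollary 9

Take $\delta<\min\{\epsilon,1/10\}$. The function $f_0$ is $2$-Lipschitz, so it has margin at least $1-2\delta$ on the moved data. Any max-margin network $f$ for that data therefore has $P\le8/(1-2\delta)$.

Since $f$ is $P$-Lipschitz, $f/(1-P\delta)$ has margin at least one on $S_\epsilon$. Its product of norms is $P/(1-P\delta)\le8/(1-10\delta)$. By Theorem 7, the Lipschitz constant of $f$ along $e_2$ is $O(\sqrt\delta)$ as $\delta\to0$, uniformly over admissible architectures.

The SVM margin of the moved data is at least $\epsilon-\delta$ and at most $\epsilon\langle w^*,e_2\rangle+\delta$. Hence $\|w^*-e_2\|^2\le4\delta/\epsilon$. The Lipschitz constant of $f$ along $w^*$ is thus at most $O(\sqrt\delta)+2P\sqrt{\delta/\epsilon}$, which is less than $1/c_0$ for small $\delta$. Every training point has margin at least one, so no perturbation $cw^*$ with $|c|\le c_0$ changes its label. ∎

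### A.6 Proof of Theorem 10

As in Neyshabur et al. (2015), unfold the network into a tree. Working down from the output, give each hidden unit one copy for each of its nonzero outgoing weights. This changes neither $f$ nor $\Pi$, so the tree is also a minimizer.

Each first-layer unit $j$ now has a unique path to the output. Let $\omega_j\ne0$ be the product of the weights on that path, and let $z_j(x)=\langle w_j,x\rangle+b_j$ be its pre-activation. Then $\Pi=\sum_j\|\omega_jw_j\|$, and the output is a nondecreasing function of each $\omega_jz_j$.

Write $\omega_jw_j=g+g'$, where $g$ is the projection onto $\mathcal K(S)$. Then $g\perp g'$ and $\langle g',x^+-x^-\rangle\le0$ for all pairs. So there is a number $b'$ with

$$\langle g',x^+\rangle\le b'\le\langle g',x^-\rangle\qquad\text{for all }x^+\in S^+,\ x^-\in S^-.$$

Change $w_j$ and $b_j$ so as to subtract $\langle g',x\rangle-b'$ from $\omega_jz_j(x)$. The output does not decrease on $S^+$ and does not increase on $S^-$. Hence no loss term increases and no constraint is violated. The term $\|g+g'\|$ of $\Pi$ becomes $\|g\|$, which is strictly smaller unless $g'=0$.

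By minimality, $\omega_jw_j\in\mathcal K(S)$ for every $j$. Each $\omega_jz_j$ is then nondecreasing along every $v$ in the dual cone of $\mathcal K(S)$, so $f$ is $S$-monotone. ∎
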